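# Qualitative Contextual Bandits: Minimax Rates and a Classification of Separate-Arm Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose rewards lie on an ordinal scale. Contexts are i.i.d., the $\tau$-quantile of the reward is given by an unknown member of a known function class, and nothing else is assumed about the reward distributions. The regret of a pull is the amount by which its probability of falling below the best quantile exceeds $\tau$. For $K$ arms and a class of pseudo-dimension $d$, we prove the regret bound $\widetilde O((Kd)^{1/3}T^{2/3})$. For fixed $\tau$, it is tight for linear models with $d\ge3$ and $T\ge Kd$. We then classify all models in which every arm has its own function from a common class. For fixed $K\ge2$ and $\tau$, and up to logarithms, their minimax regret is $0$, $\sqrt T$, $T^{2/3}$ or $T$, and two combinatorial parameters determine the nontrivial cases. When arms are coupled, infinitely many further rates occur: for every $h\ge1$, a model with $h+1$ arms has minimax exponent $2^h/(2^{h+1}-1)$. Our general algorithms use only comparisons, but they are not computationally efficient.

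## 1. Introduction

In a contextual bandit problem, an agent repeatedly observes a description of its situation, selects one of $K$ arms, and receives a random reward. The same situation may never recur, so the agent has to generalize with the help of a model. For bounded numerical rewards this task is well understood: a correct finite-dimensional model of the mean rewards yields regret $\widetilde O(\sqrt T)$ after $T$ rounds (Foster & Rakhlin, 2020; Simchi-Levi & Xu, 2022).

Many outcomes, such as grades of a symptom, can be ranked but not averaged. Szörényi et al. (2015) introduced qualitative bandits for this situation and judged an arm by a $\tau$-quantile of its rewards. Their framework has no contexts, so it selects one treatment for all patients. They also raised the issue of whether qualitative feedback makes learning harder. Their evidence was a linear lower bound that relies on atoms at the optimal quantile.

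In this paper, we determine the cost of generalizing from qualitative feedback. We assume i.i.d. contexts and a correct model of the $\tau$-quantile, and we make no assumption on densities or moments (Section 3). A pull is charged the tolerance $\epsilon$ that it needs to be $(\epsilon,\tau)$-optimal in the sense of Szörényi et al. For atomless rewards, this charge equals their regret.

Section 4 shows that every model of pseudo-dimension $d$ admits regret $\widetilde O((Kd)^{1/3}T^{2/3})$. Linear models with $d\ge3$ require this much once $T\ge Kd$, even when all rewards have positive densities. Thus qualitative feedback changes the exponent for reasons that have nothing to do with atoms.

Section 5 contains the main result. Suppose that each arm's quantile is an unknown function from an arbitrary class $\mathcal G$. For fixed $K\ge2$ and $\tau$, and up to logarithms, exactly four cases occur.

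| Class $\mathcal G$ | Minimax regret | Samples for expected error $\epsilon$ |
|---|---|---|
| a single function | $0$ | $0$ |
| otherwise: finite pseudo-dimension, finite strict star number | $\sqrt T$ | $\epsilon^{-2}$ |
| finite pseudo-dimension, infinite strict star number | $T^{2/3}$ | $\epsilon^{-3}$ |
| infinite pseudo-dimension | $T$ | $\infty$ for small $\epsilon$ |

For example, straight lines belong to the second row and parabolas to the third. Section 6 shows that no finite list covers models that couple the arms, because all the exponents $2/3,\,4/7,\,8/15,\dots$ occur.

## 2. Related Work

Quantile bandits without contexts have mostly been studied as pure exploration problems (Szörényi et al., 2015; Nikolakakis et al., 2020; Agrawal et al., 2021; Howard & Ramdas, 2022). These methods estimate each arm's distribution from repeated pulls. This is impossible here, since a context may be seen only once and the model describes only one point of each distribution.

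Contextual problems with quantiles or related risk measures are treated by Chatterjee & Sen (2021), Saux & Maillard (2023) and GRAB (2026). They measure regret by numerical differences and impose regularity conditions on the noise. Without such conditions, numerical differences of quantiles can be degenerate: Guggenberger et al. (2026) exhibit treatment choice problems in which every rule is minimax. We measure errors in probability instead, which is meaningful on any ordered scale.

The four rates in our table also appear in finite partial monitoring (Bartók et al., 2014). There, $T^{2/3}$ is the cost of acquiring information, whereas our $T^{2/3}$ regime persists when all rewards are revealed. The strict star number is an ordered variant of the star number of Hanneke & Yang (2015). Foster et al. (2021) use star numbers to describe gap-dependent regret for mean rewards. In our setting, the variant determines the minimax exponent. The exponents of Section 6 are known from batched bandits (Perchet et al., 2016), but our learner faces no restriction on adaptivity.

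Our algorithms borrow several devices. These are exponential weights over experts (Auer et al., 2002), reweighting by noisy threshold answers (Horstein, 1963), a bonus for optimistic hypotheses (Zhang, 2022), and a finite net built from an initial sample (Beygelzimer et al., 2011). The safe and risky arms in our lower bounds are modelled on Example 3 of Szörényi et al. (2015).

## 3. Qualitative Contextual Bandits

Fix $\tau\in(0,1)$, a number of arms $K\ge2$, a context space $S$, and a scale $L\subseteq\mathbb R$ of which only the order is used. In round $t$, a context $s_t$ is drawn from an unknown distribution $D$, independently of the past. The learner sees $s_t$, pulls an arm $k_t$, and observes a fresh copy $X_t$ of a random variable $X_{s_t,k_t}\in L$.

A *model* is a known class $\mathcal F$ of functions $f:S\times[K]\to L$, for which we assume the usual measurability conditions of VC theory. An *instance* consists of $D$, the reward distributions, and a function $f^*\in\mathcal F$ such that

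$$\mathbf P[X_{s,k}<f^*(s,k)]\le\tau\le\mathbf P[X_{s,k}\le f^*(s,k)]\qquad\text{for all }s,k. \tag{1}$$

Write $v_f(s)=\max_k f(s,k)$ and $v^*=v_{f^*}$, and let

$$y(s,k,u)=\mathbf P[X_{s,k}<u]-\tau .$$

**Definition 1.** The *shortfall* of arm $k$ in context $s$ is $\Delta(s,k)=\max\{y(s,k,v^*(s)),0\}$.

The shortfall is the infimum of the $\epsilon>0$ for which the $(\tau+\epsilon)$-quantile of the arm is at least $v^*(s)$. For atomless rewards, it equals $\max_{k'}\mathbf P[X_{s,k'}\ge v^*(s)]-\mathbf P[X_{s,k}\ge v^*(s)]$, the regret (7) of Szörényi et al. (2015). With atoms, that regret can be larger, and it is linear in the worst case even without contexts.

**Definition 2.** The *minimax regret* is

$$R_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbf E\sum_{t=1}^T\Delta(s_t,k_t).$$

In the pure exploration version, the learner outputs a randomized policy $\pi$ after $T$ rounds. The *minimax error* $r_T(\mathcal F)$ is the minimax value of $\mathbf E\sum_k\pi(k|s)\Delta(s,k)$ for a fresh context $s\sim D$.

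Outputting the decision rule of a uniformly random round shows that

$$T\,r_T(\mathcal F)\le R_T(\mathcal F). \tag{2}$$

We prove upper bounds for $R_T$ and lower bounds for $r_T$, so every result applies to both tasks. We take $T$ as known; the doubling trick removes this assumption.

### 3.1. Pseudo-Dimension and Finite Nets

The *pseudo-dimension* of a class of $L$-valued functions is the VC dimension of the sets $\{(z,x):x\le f(z)\}$. The sets $\{(z,x):x<f(z)\}$ have no larger VC dimension. Indeed, given finitely many functions that shatter points $(z_i,x_i)$ in the strict sense, raise each $x_i$ to the smallest of their values at $z_i$ that exceeds it.

Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$. The procedure NET$(n)$ pulls uniformly random arms for $n$ rounds. It calls two functions equivalent if, for all $i\le n$ and all arms $k'$, the reward $X_i$ compares in the same way ($<$, $=$ or $>$) with their values at $(s_i,k')$. It returns a set $\mathcal F_0$ with one function from each equivalence class.

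Let $N=|\mathcal F_0|$, let $f^\circ\in\mathcal F_0$ represent $f^*$, and put $v^\circ=v_{f^\circ}$. Let $c(s,k)$ be the probability that $X_{s,k}$ compares differently with $f^\circ(s,k')$ and $f^*(s,k')$ for some $k'$.

**Proposition 1.** *We have $N\le(Kn+1)^{2d}$ and, with probability at least $1-1/T$,*

$$\mathbf E_{s\sim D}\sum_k c(s,k)\le\eta:=\frac{2K}{n}\log_2\!\big(2T(2Kn+1)^{2d}\big). \tag{3}$$

*Moreover, for all $s,k,u$, with $y=y(s,k,u)$ and $c=c(s,k)$:*

- *(a) if $f^\circ(s,k)\ge u$, then $y\le c$;*
- *(b) if $f^\circ(s,k)<u$, then $y\ge-c$;*
- *(c) if $f^\circ(s,k)<u$ and $v^\circ(s)\le u$, then $\Delta(s,k)\le y+c$;*
- *(d) if $f^\circ(s,k)=v^\circ(s)$, then $\Delta(s,k)\le2c$.*

*Proof.* Sauer's lemma, applied to the strict and the weak comparisons on $Kn$ points, gives the bound on $N$.

For each $f$, consider the set of pairs $(s,x)$ on which some comparison distinguishes $f$ from $f^*$. By the same count, these sets have growth function $\Pi(n)\le(Kn+1)^{2d}$. The probability that $n$ i.i.d. points miss some such set of measure greater than $\alpha$ is at most $2\Pi(2n)2^{-\alpha n/2}$ when $\alpha n\ge8$ (Blumer et al., 1989). The set belonging to $f^\circ$ is missed by the sample and has measure $\frac1K\mathbf E\sum_kc(s,k)$. Taking $\alpha=\eta/K$ proves (3).

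Write $X=X_{s,k}$. In case (a), (1) gives $\mathbf P[X<u]\le\mathbf P[X<f^\circ(s,k)]\le\tau+c$. In case (b), it gives $\mathbf P[X<u]\ge\mathbf P[X\le f^\circ(s,k)]\ge\tau-c$. Finally, $\mathbf P[X<v^*(s)]\le\mathbf P[X<v^\circ(s)]+c$, so $\Delta(s,k)\le\max\{y+c,0\}$ whenever $u\ge v^\circ(s)$. Together with (b) this gives (c). Together with (a) at $u=v^\circ(s)$ it gives (d). □

## 4. Arbitrary Models: A Betting Algorithm

We begin with an informal example of the main difficulty.

**Example 1.** There are $n$ equally likely patient types and three outcomes: *poor*, *fair* and *good*. A safe treatment always gives *fair*. A risky treatment gives *good* with probability $1-\tau-\delta$ and *poor* otherwise. For at most one type, this probability is $1-\tau$ instead.

The risky treatment has shortfall $\delta$ on ordinary types, and the safe one has shortfall $1-\tau$ on the exceptional type. A learner who cannot locate that type therefore pays about $\min\{\delta,1/n\}$ per round. Locating it takes about $n/\delta^2$ rounds. With $\delta\approx1/n\approx T^{-1/3}$, the regret is of order $T^{2/3}$.

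### 4.1. The QBET Algorithm

QBET maintains a probability vector $w$ on $\mathcal F_0$, initially uniform. In each round it picks an arm $k$ and a level $u$, and lets the hypotheses bet on whether the reward reaches $u$. A set $B$ of *backers* predicts a quantile of at least $u$, and a set $O$ of *opponents* predicts a smaller one. Hypotheses in a third set $H$ predict that some arm exceeds $u$, and they are compensated for being overruled.

The procedure BET$(k,u,B,O,H)$ pulls arm $k$, observes $X$, and computes

$$\rho=\frac{w(O)}{w(B)},\qquad z_f=\big(\mathbb I\{X<u\}-\tau\big)\big(\mathbb I\{f\in O\}-\rho\,\mathbb I\{f\in B\}\big)+\mathbb I\{f\in H\}.$$

It then multiplies each $w_f$ by $e^{\lambda z_f}$ and renormalizes.

**Algorithm 1** QBET$(\epsilon)$

1. Run NET$(\lceil\epsilon T\rceil)$ and set $\lambda=\epsilon^2/(4K)$.
2. In every later round, with context $s$:
   - Let $u$ be the largest of the values $v_f(s)$, $f\in\mathcal F_0$, for which $w(\{f:v_f(s)\ge u\})\ge\epsilon$.
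   - Set $H=\{f:v_f(s)>u\}$ and $B_k=\{f:f(s,k)\ge u\}$ for every arm $k$.
   - Among the arms with $w(B_k)\ge\epsilon/(2K)$, draw $k$ with probability proportional to $w(B_k)$.
   - Call BET$(k,u,B_k,\mathcal F_0\setminus B_k,H)$.

### 4.2. Analysis

No hypothesis can win much in total. On the other hand, $f^\circ$ wins roughly the learner's shortfall in expectation.

**Lemma 1.** *Suppose that BET is called at most $T$ times. Suppose that in every call $f(s,k)\ge u$ on $B$, $f(s,k)<u$ on $O$, $w(H)\le\epsilon$ and $\rho\le\kappa$, where $\kappa\ge1$ and $\lambda\le1/(\kappa+1)$. Then every $f\in\mathcal F_0$ satisfies*

$$\sum_t z_{f,t}\le\frac{\log N}{\lambda}+\epsilon T+2\lambda(\kappa+2)T. \tag{4}$$

*Consider a call in which $f^\circ\in B\cup O$, and in which $f^\circ\in H$ or $v^\circ(s)\le u$. With the expectation taken over the current reward,*

$$\Delta(s,k)\le\mathbf E[z_{f^\circ}]+(\rho+2)\,c(s,k). \tag{5}$$

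In the *linear model*, $L=\mathbb R$, a context is a tuple $(s_1,\dots,s_K)$ of vectors in $\mathbb R^d$, and $f_\theta(s,k)=\langle\theta,s_k\rangle$ for $\theta\in\mathbb R^d$. Its pseudo-dimension is $d$.

**Theorem 1.** *There is a universal constant $C$ such that every model of pseudo-dimension at most $d$, where $d\ge1$, satisfies*

$$R_T(\mathcal F)\le C\,\big(Kd\log(KT)\big)^{1/3}\,T^{2/3}.$$

*For the linear model with $d\ge3$ and $T\ge Kd$, we have $T\,r_T\ge c_\tau(Kd)^{1/3}T^{2/3}$, where $c_\tau>0$ depends only on $\tau$.*

Appendix A contains the proofs of both statements.

**Remark 1.** The upper bound depends neither on the size of $L$ nor on any norm of the features or parameters.

**Remark 2.** All our lower bounds remain valid if quantiles are required to be unique. For $L=\mathbb R$, those in Theorems 1 and 2 remain valid if every reward has a positive density (Appendix D).

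## 5. Separate-Arm Models

Let $\mathcal G$ be a nonempty class of functions $S\to L$. In the *separate-arm model* $\mathcal G^K$, each $f(\cdot,k)$ is an arbitrary member of $\mathcal G$. With a single context and all constant functions, this is the setting of Szörényi et al. (2015). The next definition isolates the pattern behind Example 1.

**Definition 3.** A *strict star* of size $n$ consists of contexts $s_1,\dots,s_n$ and functions $g,g_1,\dots,g_n\in\mathcal G$ such that

$$g_j(s_j)>g(s_j)\ \text{ for all } j,\qquad g_i(s_j)<g(s_j)\ \text{ for all } i\ne j.$$

The *strict star number* $\mathfrak s$ is the supremum of these sizes.

A large strict star reproduces Example 1. The harder part is to show that, for finite pseudo-dimension, nothing else obstructs the rate $\sqrt T$.

### 5.1. Algorithm QOPT

Assume that $\mathcal G$ has pseudo-dimension $d<\infty$ and that $1\le\mathfrak s<\infty$. Then $\mathcal G^K$ has pseudo-dimension at most $Kd$, and we use this value in Proposition 1. Shortfalls are nonnegative, so we may round $T$ up to a power of four and run $T$ rounds after the net has been built. We number these rounds $1,\dots,T$ and set

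$$m=\big\lceil(K^2\mathfrak s+1)^2\log(KT)\big\rceil,\qquad\beta=\log\!\big(4(N+1)^{m+2}T^4\big).$$

QOPT aims at the highest level $u_t$ predicted by a surviving hypothesis. It resolves ties, which are common on a qualitative scale, by betting. It removes hypotheses through tests on selected subsets of rounds, so that uninformative rounds cannot hide an error.

A *test* is a tuple $\theta=(f,f',W,J)$, where $f,f'\in\mathcal F_0$, $W\subseteq\mathcal F_0$, $|W|\le m$, and $J$ is an interval of rounds. It *selects* the rounds $t\in J$ in which the level $x=v_{f'}(s_t)$ satisfies

$$u_t>x,\qquad f(s_t,k_t)\ge x,\qquad f''(s_t,k_t)<x\ \text{ for all } f''\in W\cup\{f'\}.$$

Let $n_\theta$ be the number of selected rounds, and let $Z_\theta$ be the sum of $\mathbb I\{X_t<v_{f'}(s_t)\}-\tau$ over them. We say that $f$ *fails* the test if

$$Z_\theta>\sqrt{\beta n_\theta}+2\eta|J|+\beta. \tag{6}$$

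**Algorithm 2** QOPT

1. Run NET$(\sqrt T)$. Set $V_1=\mathcal F_0$ and $\lambda=1/((K+1)\sqrt T)$.
2. For $t=1,\dots,T$:
   - Set $u_t=\max_{f\in V_t}v_f(s_t)$ and $M_t=\{f\in V_t:v_f(s_t)=u_t\}$.
   - Choose $k_t$ to maximize the weight of $B=\{f\in M_t:f(s_t,k_t)=u_t\}$.
   - Call BET$(k_t,u_t,B,M_t\setminus B,\emptyset)$.
   - Obtain $V_{t+1}$ from $V_t$ by removing every $f$ that fails a test whose interval ends at $t$.

If $V_t$ becomes empty, the algorithm stops betting and testing and pulls arm 1 from then on.

### 5.2. Analysis

**Theorem 2.** *Let $K\ge2$ and $T\ge2$. Let $\mathcal G$ be any nonempty class, with pseudo-dimension $d$ and strict star number $\mathfrak s$. Exactly one of the following cases applies to $\mathcal G^K$, where $c_\tau>0$ depends only on $\tau$ and $C$ is universal.*

1. *If $|\mathcal G|=1$, then $R_T=0$.*
2. *If $|\mathcal G|\ge2$, $d<\infty$ and $\mathfrak s<\infty$, then*
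$$c_\tau\sqrt T\le T\,r_T\le R_T\le\mathrm{poly}(K,d,\mathfrak s,\log T)\sqrt T.$$
3. *If $d<\infty$ and $\mathfrak s=\infty$, then*
$$c_\tau T^{2/3}\le T\,r_T\le R_T\le C\big(K^2d\log(KT)\big)^{1/3}T^{2/3}.$$
4. *If $d=\infty$, then $(1-\tau)T/8\le T\,r_T\le R_T\le T$.*

The proof is given in Appendix B.

**Example 2.** Let $S=L=\mathbb R$. Affine functions have $\mathfrak s\le2$, because an affine function cannot be positive between two points where it is negative. Their rate is $\sqrt T$. Quadratic polynomials contain the strict stars $s_j=j$, $g=0$, $g_j(s)=1-2(s-j)^2$, so their rate is $T^{2/3}$. The 1-Lipschitz functions have infinite pseudo-dimension, so their regret is linear.

**Example 3.** Let $S=\mathbb R$ and let $L$ be finite. Nondecreasing functions and single-peaked functions both have $d\le2|L|$, since their upper level sets are intervals. For nondecreasing functions, $g$ must strictly increase along the ordered contexts of a strict star. Hence $\mathfrak s\le|L|$, and the rate is $\sqrt T$ when $|L|\ge2$. Single-peaked functions contain Example 1 when $|L|\ge3$, so their rate is then $T^{2/3}$.

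**Remark 3.** The lower bound in case 3 also holds if the rewards of all arms are revealed in every round.

## 6. Coupled Models: Intermediate Rates

The gap between $\sqrt T$ and $T^{2/3}$ in Theorem 2 depends on the arms being modelled separately. We now construct models inside this gap.

Fix $h\ge1$. The arms are $0,\dots,h$ and the scale is $\{0,\dots,h+1\}$. Contexts are words $s\in\mathbb N^h$, and $s^i$ denotes the prefix of length $i$. For a word $\sigma$ of length at most $h$, let $j(\sigma,s)$ be the length of the longest common prefix of $\sigma$ and $s$. The model $\mathcal H_h$ consists of the functions

$$f_\sigma(s,k)=\begin{cases}0&\text{if }k=j(\sigma,s),\\ j(\sigma,s)+1&\text{otherwise.}\end{cases}$$

Each context therefore has exactly one suboptimal arm.

**Theorem 3.** *Let $\gamma_h=2^h/(2^{h+1}-1)$. The model $\mathcal H_h$ has pseudo-dimension at most 3. There are constants $c_{h,\tau},C_h>0$ such that, for all $T\ge2$,*

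$$c_{h,\tau}T^{\gamma_h}\le T\,r_T(\mathcal H_h)\le R_T(\mathcal H_h)\le C_hT^{\gamma_h}\sqrt{\log T}.$$

See Appendix C for the proof. The rate $T^{4/7}$ already occurs with three arms and four reward levels.

## 7. Conclusion

We have analyzed contextual bandits with i.i.d. contexts and a correct model of one quantile of an ordinal reward. Finite pseudo-dimension always gives regret $\widetilde O(T^{2/3})$, and linear models of dimension at least three allow no better. Separate-arm models fall into exactly four regimes, while coupled models realize infinitely many exponents.

We have not determined the full set of exponents of coupled models, nor the best dependence on $K$, $d$ and $\mathfrak s$ in Theorem 2. QBET and QOPT enumerate a net whose size can be exponential in the dimension, and it is open which models admit efficient algorithms.

## References

Agrawal, S., Koolen, W. M., and Juneja, S. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

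Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

Chatterjee, S. and Sen, S. Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245, 2021.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

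Foster, D. J., Rakhlin, A., Simchi-Levi, D., and Xu, Y. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.

GRAB: Risk-aware online decision making with high-dimensional covariates. arXiv:2612.19912, 2026.

Guggenberger, P., Mehta, N., and Pavlov, N. Minimax regret treatment rules with finite samples when a quantile is the object of interest. arXiv:2601.03428, 2026.

Hanneke, S. and Yang, L. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

Howard, S. R. and Ramdas, A. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28(3), 2022.

Nikolakakis, K. E., Kalogerias, D. S., Sheffet, O., and Sarwate, A. D. Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme. arXiv:2006.06792, 2020.

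Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

Saux, P. and Maillard, O.-A. Risk-aware linear bandits with convex loss. In *AISTATS*, 2023.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

Szörényi, B., Busa-Fekete, R., Weng, P., and Hüllermeier, E. Qualitative multi-armed bandits: A quantile-based approach. In *ICML*, 2015.

Zhang, T. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

# Supplementary Material

## A. Analysis of QBET

*Proof of Lemma 1.* The bets of $B$ and $O$ cancel, so $\sum_fw_fz_f=w(H)\le\epsilon$. Also,

$$\sum_fw_fz_f^2\le2\big(w(O)+\rho^2w(B)\big)+2w(H)\le2(\kappa+2).$$

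Since $|\lambda z_f|\le1$, we can apply $e^x\le1+x+x^2$. Thus each normalizing constant is at most $\exp(\lambda\epsilon+2\lambda^2(\kappa+2))$. The weight of $f$ starts at $1/N$ and never exceeds 1, which gives (4).

For (5), abbreviate $y=y(s,k,u)$ and $c=c(s,k)$, and use Proposition 1. If $f^\circ\in O$, its bet has mean $y\ge-c$ by (b). If $f^\circ\in B$, its bet has mean $-\rho y\ge-\rho c$ by (a). When $f^\circ\in H$, the claim follows from the bonus and $\Delta\le1$.

Otherwise $v^\circ(s)\le u$. If $f^\circ\in O$, then (c) gives $\Delta\le y+c$. If $f^\circ\in B$, then $f^\circ(s,k)=v^\circ(s)$, and (d) gives $\Delta\le2c$. Each case implies (5). □

*Proof of the upper bound in Theorem 1.* Put $\epsilon=(Kd\log(KT)/T)^{1/3}$. We may assume $\epsilon\le1$, since otherwise the bound is trivial. The net phase costs at most $\lceil\epsilon T\rceil$, and the failure of (3) costs at most 1 in expectation. Condition on a net that satisfies (3).

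By the maximality of $u$, we have $w(H)<\epsilon$. The sets $B_k$ cover $\{f:v_f(s)\ge u\}$, so $\sum_kw(B_k)\ge\epsilon$. The arms excluded from the draw contribute at most $\epsilon/2$ to this sum. Consequently, an eligible arm is drawn with probability $p_k\le2w(B_k)/\epsilon$, and its odds satisfy

$$\rho_k\le1/w(B_k)\le\kappa:=2K/\epsilon.$$

We have $\lambda(\kappa+1)\le1$ and $2\lambda(\kappa+2)\le2\epsilon$. Hence Lemma 1 applies, and (5) holds in every round.

Since $p_k(\rho_k+2)\le4/\epsilon$, averaging (5) over the arm and the context gives

$$\mathbf E\,\Delta(s_t,k_t)\le\mathbf E\,z_{f^\circ,t}+4\eta/\epsilon.$$

Summing and applying (4), we obtain

$$R_T\le\lceil\epsilon T\rceil+1+\frac{4K\log N}{\epsilon^2}+3\epsilon T+\frac{4\eta T}{\epsilon}.$$

Proposition 1 gives $K\log N=O(\epsilon^3T)$ and $\eta=O(\epsilon^2)$. Every term is therefore $O(\epsilon T)$. □

### A.1. Lower bound

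Let $\tau_0=\min\{\tau,1-\tau\}$ and $0<\delta\le\tau_0/2$. Given levels $\mathrm{lo}\le\mathrm{mid}<\mathrm{hi}$, define two distributions on them:

$$P^-=(\tau,\ \delta,\ 1-\tau-\delta),\qquad P^+=(\tau-\delta,\ \delta,\ 1-\tau).$$

Every point of $[\mathrm{lo},\mathrm{mid}]$ satisfies (1) for $P^-$, and every point of $[\mathrm{mid},\mathrm{hi}]$ satisfies it for $P^+$. An arm with distribution $P^-$ has shortfall at least $\delta$ whenever $v^*(s)>\mathrm{mid}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P^-\|P^+)\le3\delta^2/\tau_0,\qquad\mathrm{KL}(P^+\|P^-)\le3\delta^2/\tau_0. \tag{7}$$

We use two standard facts. First, consider two instances with the same finitely supported $D$. The divergence between the laws of their interactions is the sum, over $(s,k)$, of the reward divergence times the expected number of pulls of $k$ at $s$ under the first instance. Second, by Pinsker's inequality, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

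**Lemma 2.** *Consider distinct contexts $s_{p,j}$, where $p\in[b]$ and $j\in[n]$. Call the arms $1,\dots,a$ risky and the others safe, where $1\le a<K$. Suppose that each context has levels $\mathrm{lo}\le\mathrm{mid}<x<\mathrm{hi}$. Suppose that, for every $\omega\in(\{0\}\cup([n]\times[a]))^b$, some function in $\mathcal F$ takes the following values at each $s_{p,j}$:*

- *$x$ on every safe arm;*
- *$\mathrm{hi}$ on the risky arm $k$ if $\omega_p=(j,k)$;*
- *a value in $[\mathrm{lo},\mathrm{mid}]$ on every other risky arm.*

*If $T\ge ab$ and $n=\lceil(T/(ab))^{1/3}\rceil$, then $r_T(\mathcal F)\ge c_\tau(ab/T)^{1/3}$.*

*Proof.* Let $D$ be uniform on these contexts and put

$$\delta=\min\Big\{\tau_0/2,\ \sqrt{\tau_0abn/(24T)}\Big\}.$$

Safe arms return $x$. Risky arms have distribution $P^+$ if their value is hi, and $P^-$ otherwise. Draw the $\omega_p$ independently, each being 0 with probability $1/2$ and otherwise uniform on $[n]\times[a]$.

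Fix a block $p$ and all other coordinates of $\omega$. The block is visited $T/b$ times in expectation. By (7), the divergence from the instance $\omega_p=0$ to the instance $\omega_p=(j,k)$, averaged over $(j,k)$, is at most $3\delta^2T/(\tau_0abn)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Let $\alpha$ be the probability, under $\omega_p=0$, that the output policy chooses a risky arm at a uniformly random context of the block.

- If $\alpha\ge1/2$, the block contributes at least $\delta/(2b)$ to the error when $\omega_p=0$.
- If $\alpha<1/2$, the probability under $\omega_p=(j,k)$ of choosing a safe arm at $s_{p,j}$ is at least $1/4$ on average over $(j,k)$. That choice has shortfall $1-\tau$. Given $\omega_p\ne0$, the block therefore contributes at least $(1-\tau)/(4bn)$.

Averaging over $\omega$ and summing over the blocks gives $r_T\ge\min\{\delta/4,(1-\tau)/(8n)\}$. Substituting $n$ and $\delta$ completes the proof. □

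For the linear model, take $b=\lfloor d/3\rfloor$ and $a=K-1$, so that $Kd/10\le ab\le T$. The safe arm has feature vector 0. Risky arm $k$ at $s_{p,j}$ has the features $(1,z,z^2)$ in the $p$-th triple of coordinates and zeros elsewhere, where $z=z_{j,k}=(j-1)a+k$.

The $p$-th triple of $\theta$ encodes the polynomial $-1$ if $\omega_p=0$, and the polynomial $1-2(z-z_{j,k})^2$ if $\omega_p=(j,k)$. Lemma 2 applies with $\mathrm{lo}=-2(na)^2$, $\mathrm{mid}=-1$, $x=0$ and $\mathrm{hi}=1$. This completes the proof of Theorem 1. □

## B. Analysis of QOPT

Case 1 of Theorem 2 is immediate, since all arms then have the same quantile. The upper bound in case 3 follows from Theorem 1, and the one in case 4 is trivial. We now prove the upper bound in case 2.

The net phase and the failure of (3) cost at most $\sqrt T+1$. Condition on a net that satisfies (3), and write $\Delta_t=\Delta(s_t,k_t)$ and $c_t=c(s_t,k_t)$. Let $\mu$ be the product of $D$ and the counting measure on the arms, so that $\mu$ has total mass $K$. Define

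$$\begin{aligned}
C_t&=\{(s,k):f(s,k)>v^\circ(s)\text{ for some }f\in V_t\},\\
\mathrm{cov}(W)&=\{(s,k):f(s,k)\ge v^\circ(s)\text{ for some }f\in W\}.
\end{aligned}$$

The sets $C_t$ decrease with $t$, and $C_t$ is determined before round $t$. The strict star number enters only through the next lemma.

**Lemma 3.** *For every $t\le T+1$ there is a set $W_t\subseteq V_t$ with $|W_t|\le m$ and $\mu(C_t\setminus\mathrm{cov}(W_t))\le1/T$.*

*Proof.* Assign to each $(s,k)\in C_t$ a witness $f\in V_t$ with $f(s,k)>v^\circ(s)$. Take any $n=K^2\mathfrak s+1$ pairs from $C_t$, with repetitions allowed. Some $\mathfrak s+1$ of them share their arm $k$ and also an arm $k'$ that maximizes $f^\circ(s,\cdot)$. The witness of one of these pairs must cover another one. Otherwise the witnesses, restricted to arm $k$, would form a strict star of size $\mathfrak s+1$ with $g=f^\circ(\cdot,k')$.

Now draw the $n$ pairs independently from $\mu$ conditioned on a set $E\subseteq C_t$ of positive measure. By symmetry and the union bound, the witness of the first covers the second with probability at least $1/n^2$. Hence a single $f\in V_t$ covers at least a $1/n^2$ fraction of $E$. Applying this $m$ times to the uncovered part of $C_t$ leaves measure at most $Ke^{-m/n^2}\le1/T$. □

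**Step 1: concentration.** Let $\mathcal E$ be the event that the following inequalities hold for all tests $\theta$, all intervals $J$, and all $W\subseteq\mathcal F_0$ with $|W|\le m$:

$$\Big|Z_\theta-\sum_{t\text{ selected by }\theta}y\big(s_t,k_t,v_{f'}(s_t)\big)\Big|\le\sqrt{\beta n_\theta}, \tag{8}$$

$$\sum_{t\in J}c_t\le2\eta|J|+\beta, \tag{9}$$

$$\sum_{t\in J}\mathbb I\{(s_t,k_t)\in C_t\setminus\mathrm{cov}(W)\}\le2\sum_{t\in J}\mu\big(C_t\setminus\mathrm{cov}(W)\big)+\beta. \tag{10}$$

Whether a round is selected is determined before its reward is drawn. The Azuma–Hoeffding inequality along the selected rounds, with a union bound over $n_\theta\le T$, shows that (8) fails for a given test with probability at most $2Te^{-2\beta}$.

For adapted variables $\xi_t\in[0,1]$, the process $\exp\sum_t(\xi_t-2\mathbf E[\xi_t\mid\text{past}])$ is a supermartingale. Hence each instance of (9) or (10) fails with probability at most $e^{-\beta}$. There are at most $(N+1)^{m+2}T^2$ inequalities of each kind, so $\mathbf P[\mathcal E]\ge1-1/T$.

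On $\mathcal E$, the function $f^\circ$ fails no test. Indeed, if $f=f^\circ$, then Proposition 1(a) bounds each summand in (8) by $c_t$, and (9) excludes (6). Thus $f^\circ\in V_t$ and $u_t\ge v^\circ(s_t)$ for all $t$. On $\mathcal E$, every round therefore has one of three types:

1. $f^\circ\in M_t$;
2. $u_t>v^\circ(s_t)=f^\circ(s_t,k_t)$;
3. $u_t>v^\circ(s_t)>f^\circ(s_t,k_t)$.

**Step 2: types 1 and 2.** In this step we do not condition on $\mathcal E$. The choice of $k_t$ ensures $w(B)\ge w(M_t)/K$, so Lemma 1 applies with $\kappa=K$ and $\epsilon=0$. Inequality (5) holds in rounds of type 1, and $z_{f^\circ}=0$ in all other rounds. The expected total shortfall of type 1 is therefore at most

$$(K+1)\sqrt T\log N+3\sqrt T+(K+2)\eta T.$$

By Proposition 1(d), that of type 2 is at most $2\eta T$.

**Step 3: type 3.** Assume $\mathcal E$. In every round of this type, $(s_t,k_t)\in C_t$.

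Consider the dyadic subintervals $J$ of $\{1,\dots,T\}$ of length at least $\sqrt T$. Let $J^-$ be the first round of $J$, and let $J^+$ be the round after its last one. Put $W_J=W_{J^+}$ and

$$n_J=\sum_{t\in J}\mathbb I\{(s_t,k_t)\in C_t\setminus\mathrm{cov}(W_J)\}.$$

For $t\in J$, Lemma 3 and $C_t\subseteq C_{J^-}$ give

$$\mu\big(C_t\setminus\mathrm{cov}(W_J)\big)\le\mu(C_{J^-}\setminus C_{J^+})+1/T.$$

For intervals of a common length $\ell$, the sets $C_{J^-}\setminus C_{J^+}$ are disjoint. Since $\ell\ge\sqrt T$, inequality (10) yields

$$\sum_{|J|=\ell}n_J\le2K\ell+2+\beta T/\ell\le A\ell,\qquad A:=2K+2+\beta. \tag{11}$$

Let $\hat J$ denote the parent of $J$. For the root, set $W_{\hat J}=\emptyset$ and $n_{\hat J}=T$.

By (11), at most $A\sqrt T$ rounds of type 3 have $(s_t,k_t)\notin\mathrm{cov}(W_J)$ for the shortest interval $J$ containing $t$. For any other round of type 3, take the longest $J\ni t$ with $(s_t,k_t)\in\mathrm{cov}(W_J)$. Then $(s_t,k_t)\notin\mathrm{cov}(W_{\hat J})$. The round is therefore selected by a test

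$$\theta=(f,f^\circ,W_{\hat J},J)\qquad\text{with }f\in W_J.$$

Every such test selects only rounds of type 3 and has $n_\theta\le n_{\hat J}$. It was passed, because $f\in V_{J^+}$. By Proposition 1(c), together with (6), (8) and (9),

$$\sum_{t\text{ selected by }\theta}\Delta_t\le2\sqrt{\beta n_{\hat J}}+4\eta|J|+2\beta.$$

For each length $\ell$, (11) gives $\sum_{|J|=\ell}n_{\hat J}\le4A\ell$, and this also holds for the root. There are $T/\ell\le\sqrt T$ intervals of length $\ell$, so the Cauchy–Schwarz inequality gives $\sum_{|J|=\ell}\sqrt{n_{\hat J}}\le2\sqrt{AT}$. There are at most $m$ tests per interval and at most $\log_2T$ lengths. The total shortfall of type 3 is thus at most

$$A\sqrt T+m\log_2T\,\big(4\sqrt{\beta AT}+4\eta T+2\beta\sqrt T\big).$$

The complement of $\mathcal E$ adds at most 1 to the expected regret. Each of $\log N$, $m$, $\beta$, $A$ and $\eta\sqrt T$ is bounded by a polynomial in $K,d,\mathfrak s,\log T$. This proves the upper bound. □

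### B.1. Lower bounds

**Case 2.** Choose $g,g'\in\mathcal G$ and a context $s$ with $g(s)<g'(s)$, and let $D$ be concentrated on $s$. Put $\mathrm{lo}=\mathrm{mid}=g(s)$, $\mathrm{hi}=g'(s)$ and $\delta=\tau_0/(3\sqrt T)$. In instance $i\in\{1,2\}$, arm $i$ has the function $g'$ and distribution $P^+$. All other arms have $g$ and $P^-$.

By (7), the two interactions are at total variation distance at most $1/2$. In one of the instances, the output therefore chooses a suboptimal arm with probability at least $1/4$. Hence $r_T\ge\delta/4$.

**Case 3.** Let $n=\lceil T^{1/3}\rceil$ and take a strict star of size $n+1$. Its contexts are necessarily distinct. Apply Lemma 2 with $a=b=1$ to $s_1,\dots,s_n$. The safe arms have the function $g$. The risky arm has $g_{n+1}$ if $\omega=0$, and $g_j$ if $\omega=(j,1)$. At $s_j$, use the levels

$$\mathrm{lo}=\min_{i\ne j}g_i(s_j),\qquad\mathrm{mid}=\max_{i\ne j}g_i(s_j),\qquad x=g(s_j),\qquad\mathrm{hi}=g_j(s_j).$$

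This gives $r_T\ge c_\tau T^{-1/3}$. For $a=1$, the divergence bound in Lemma 2 is unchanged if all rewards are revealed at every visit, which proves Remark 3.

**Case 4.** Take $2T$ shattered points $(s_i,x_i)$. Their contexts are distinct, because two levels at one context cannot be shattered. For each $\sigma\in\{0,1\}^{2T}$, fix $g_\sigma\in\mathcal G$ such that $g_\sigma(s_i)\ge x_i$ exactly when $\sigma_i=1$. Let $D$ be uniform on the $s_i$, and give each arm the function $g_\sigma$ for an independent uniform $\sigma$.

For a bit $e$, let $I_{i,e}=\{g_\sigma(s_i):\sigma_i=e\}$. At $s_i$, an arm whose $i$-th bit is $e$ returns $\min I_{i,e}$ with probability $\tau$ and $\max I_{i,e}$ otherwise. This satisfies (1), and the reward depends only on that bit.

With probability at least $1/2$, the fresh context has not been seen. Its bits are then independent of the data. With probability at least $1/4$, the chosen arm has bit 0 while another arm has bit 1, and the shortfall is $1-\tau$. Hence $r_T\ge(1-\tau)/8$. Together with (2), this completes the proof of Theorem 2. □

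## C. Analysis of the Models $\mathcal H_h$

**Dimension.** Whether $f_\sigma(s,k)\ge x$ holds depends only on which of at most three words are prefixes of $\sigma$, namely $s^{x-1}$, $s^k$ and $s^{k+1}$, where these exist. Four points involve at most 12 words. The set of those that are prefixes of $\sigma$ is empty or determined by its longest member. So at most $13<2^4$ patterns occur.

**Algorithm.** Put $q=T^{1/(2^{h+1}-1)}$, $T_i=Tq^{-(2^i-1)}$ and $\beta=\log(2hT^3)$. Then

$$T_0=T,\qquad T_i^2/T_{i+1}=Tq,\qquad T_h=\sqrt{Tq}=T^{\gamma_h}. \tag{12}$$

A round *visits* a word if its context extends that word. For a word $\nu$ of length $i+1\le h$, a *trial* of $\nu$ is a visit in which arm $i$ is pulled. Let $n_\nu$ count its trials, and let $Z_\nu$ be the sum of $\mathbb I\{X_t<i+1\}-\tau$ over them. Discard $\nu$ as soon as $Z_\nu>\sqrt{\beta n_\nu}$.

At context $s$, pull arm $h$ if a prefix of $s$ has been discarded. Otherwise, pull the smallest $i<h$ such that $s^{i+1}$ has more than $T_{i+1}$ visits, counting the current round. If there is no such $i$, pull arm $h$.

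**Upper bound.** Let $f^*=f_\sigma$ and condition on the sequence of contexts. At most $hT$ nonempty words are visited. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$, every $Z_\nu$ always stays within $\sqrt{\beta n_\nu}$ of the sum of the conditional means of its terms. Assume this event; its complement costs at most 1.

If $\nu$ is a prefix of $\sigma$ of length $i+1$, then $f^*(s,i)\ge i+2$ in its trials. The conditional means are then nonpositive, so $\nu$ is never discarded. A context with a discarded prefix therefore has $j(\sigma,s)<h$, and arm $h$ is optimal there.

Shortfall arises only if $k_t=j(\sigma,s_t)$. For $k_t=h$, this requires $s_t=\sigma$, and it can happen only during the first $T_h$ visits to $\sigma$.

Now let $k_t=j(\sigma,s_t)=i<h$. By the minimality of $i$, or by $T_0=T$ if $i=0$, the round is among the first $T_i$ visits to $\sigma^i$. It is a trial of a one-letter extension $\nu$ of $\sigma^i$ that is not a prefix of $\sigma$, and $\nu$ has received more than $T_{i+1}$ of these visits. There are at most $T_i/T_{i+1}$ such words, and they have at most $T_i$ trials in total.

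In each of these trials, $v^*=i+1$ and the pulled arm has quantile 0. The shortfall thus equals the conditional mean of the term added to $Z_\nu$. Trials stop once $\nu$ is discarded, so $Z_\nu\le\sqrt{\beta n_\nu}+1$. The trials of $\nu$ therefore cost at most $3\sqrt{\beta n_\nu}$.

By the Cauchy–Schwarz inequality, arm $i$ costs at most $3\sqrt{\beta T_i^2/T_{i+1}}$. Using (12), we obtain

$$R_T\le1+(1+3h\sqrt\beta)\,T^{\gamma_h}.$$

### C.1. Lower bound

Now let $q=\lceil T^{1/(2^{h+1}-1)}\rceil$, and let $D$ be uniform on $\prod_{i=1}^h[q^{2^{i-1}}]$. Each prefix of length $i$ has probability $p_i=q^{-(2^i-1)}$. Put

$$\delta_i=\alpha p_h/p_i,\qquad\alpha=\frac{\tau_0}{3h(h+1)}.$$

For arm $k$, use the levels $\mathrm{lo}=0$, $\mathrm{mid}=k$, $\mathrm{hi}=h+1$ and the parameter $\delta_k$. In instance $\sigma$, its distribution at $s$ is $P^+$ if $j(\sigma,s)>k$, and $P^-$ otherwise. This satisfies (1) with $f^*=f_\sigma$, and the arm $k=j(\sigma,s)$ has shortfall $\delta_k$.

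Extending $\sigma$ from length $i$ to length $i+1$ changes only the distribution of arm $i$, and only on contexts of total probability $p_{i+1}$. By (7), the divergence between the two interactions is at most

$$\frac{3Tp_{i+1}\delta_i^2}{\tau_0}=\frac{3\alpha^2}{\tau_0}\,Tq^{-(2^{h+1}-1)}\le\frac{3\alpha^2}{\tau_0}.$$

Their total variation distance is thus at most $1/(2h(h+1))$.

For a context $s$, compare each instance $s^i$ with the instance given by the empty word, which is $i$ steps away. Since $\sum_i\pi(i|s)=1$,

$$\sum_{i=0}^h\mathbf E_{s^i}[\pi(i|s)]\ge1-\sum_{i=0}^h\frac{i}{2h(h+1)}=\frac34.$$

Average this inequality over $s$. It follows that, for some $i$ and some word $\sigma$ of length $i$, the mean of $\mathbf E_\sigma[\pi(i|s)]$ over the contexts extending $\sigma$ is at least $3/(4(h+1))$. On these contexts $j(\sigma,s)=i$. The error in instance $\sigma$ is therefore at least

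$$\frac{3p_i\delta_i}{4(h+1)}=\frac{3\alpha\,q^{-(2^h-1)}}{4(h+1)}\ge c_{h,\tau}T^{\gamma_h-1}.$$

This completes the proof of Theorem 3. □

## D. Unique Quantiles and Continuous Rewards

Given any instance, replace each reward by $f^*(s,k)$ with probability $\zeta>0$. Both inequalities in (1) become strict, so the quantile is unique. The law of the interaction changes by at most $T\zeta$ in total variation, and every shortfall changes by at most $\zeta$. Letting $\zeta\to0$ preserves all lower bounds.

Now let $L=\mathbb R$. In Appendices A.1 and B.1, each reward is generated by drawing a label (lo, mid or hi) and returning the corresponding level. A constant reward can be viewed as having the label lo with probability $\tau$ and hi otherwise. Perturb the reward by independent uniform noise on $[0,\xi]$, downward for lo and upward for the other labels.

Only finitely many levels occur in each construction. For small $\xi$, condition (1) and the lower bounds on the shortfalls are therefore preserved. The bound (7) holds for the labels, and hence for the perturbed rewards. Finally, mix in, with probability $\zeta$, a Gaussian whose $\tau$-quantile is $f^*(s,k)$. Every reward now has a positive density, and letting $\zeta\to0$ proves Remark 2. □
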